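# Where Does the Weight-Decay Bowl Begin? Tower-Sized Critical Points of Transformer Losses and Tarski's Exponential Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight decay is said to turn the loss landscape of a Transformer into a confining bowl. This paper asks how far from the origin the bowl begins, that is, how large a critical point of the regularized cross-entropy can be. The radius is finite for every corpus, but it has no elementary bound. Fix any GPT-type architecture with tied embeddings and any weight decay $\lambda>0$. For every large vocabulary size $V$, we construct at most $3V^2$ examples, with contexts of at most seven tokens, whose loss has a critical point beyond a tower of $\lfloor (V-17)/8\rfloor$ exponentials. Any computable upper bound on the radius would make the real exponential field decidable, and for SiLU networks with rational hyperparameters the two statements are equivalent. Residual connections are essential: with an untied head the tower persists for $\lambda\le 1/4$, while removing them gives a radius polylogarithmic in $V$ for every corpus.

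**Index Terms.** Transformer, weight decay, Villani function, critical points, residual connections, real exponential field.

## I. Introduction

Global analyses of noisy training usually start from a confinement estimate, which says that the regularizer controls the gradient outside some ball. Das and Dutta [1] propose such an estimate for Transformers and describe its effect as the passage from a flat valley to a bowl. Their argument bounds the gradient of the data term by a constant $C_1$, which would place all critical points within radius $C_1/\lambda$. That constant involves the weight norms reached during training, so it does not locate the bowl in the whole parameter space.

*Problem Statement:* A corpus $\mathcal D$ is a finite list of pairs (context, next token) over $V$ tokens. Its regularized loss is

$$
\mathcal F(\theta)=\mathcal L(\theta)+\frac\lambda2\|\theta\|^2,\qquad \mathcal L(\theta)=-\frac1{|\mathcal D|}\sum_{(x,y)\in\mathcal D}\log p_\theta(y\mid x).
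$$

Define the *bowl radius* $\rho(\mathcal D)=\sup\{\|\theta\|:\nabla\mathcal F(\theta)=0\}$. Let $R(V)$ be its maximum over corpora with at most $3V^2$ examples and contexts of length at most 7. Comparison with $\theta=0$ shows that global minimizers have norm at most $\sqrt{2\lambda^{-1}\log V}$. We ask:

> *How much farther out can the other critical points lie, and can a bound be computed from the size of the problem?*

*Prior Work and Challenges:* Confinement with explicit constants is available for modified objectives. Sun et al. [2] verify Villani's conditions for query–key training of one attention layer, under radial penalties such as a log-amplified norm. Lytras et al. [3] bound the negative curvature of a GPT-type loss by a polynomial and obtain confinement from a higher-order penalty. Shamir [4] observed that regularization can create spurious minima in residual networks. To our knowledge, the size of the critical points of a Transformer under plain weight decay has not been studied.

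Encoding real equations in a training problem is an established idea [5], [6]. Hankala et al. [7] relate sigmoid network training to Tarski's exponential function problem, and Isac et al. [8] do so for verification. Those reductions concern feasibility and let the network depend on the instance. Here the blocks are fixed, all weights are free, and the data contain no real numbers. Moreover, weight decay pulls hard on any large solution of the encoded equations, so the network must itself supply the force that holds the solution in place.

The contributions are threefold:

1. We prove that $R(V)$ is at least a tower of height linear in $V$ (Theorem 1).
2. We prove a polylogarithmic bound when residual connections are removed (Theorem 2).
3. We identify the existence of a computable bound with Tarski's problem (Theorem 3).

Sec. II fixes the model. Sec. III proves Theorems 1 and 2, Sec. IV proves Theorem 3, and Secs. V–VI discuss the scope of the results.

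## II. Theoretical Preliminaries

### A. Architecture and Notation

We use the pre-normalized decoder, with width $h\ge2$, $L\ge1$ blocks, at least two MLP neurons per block, any number of heads of dimension $d_k$, and context window $T\ge7$. Token $a$ enters as $E_a$ plus a learned position embedding. Each block applies

$$
x\leftarrow x+\mathrm{Att}(\mathrm{LN}(x)),\qquad x\leftarrow x+W_2\,\phi(W_1\mathrm{LN}(x)+b_1)+b_2 .
$$

Here Att is causal softmax attention with matrices $W_Q,W_K,W_V,W_O$ and their biases. Each LN applies its own gain and bias to

$$
\nu(x)=\frac{x-\operatorname{mean}(x)\mathbf 1}{\sqrt{\operatorname{Var}(x)+\epsilon}},\qquad \epsilon>0 .
$$

The logit of $y$ is $\langle U_y,\mathrm{LN}(x)\rangle$ at the last position. The head is *tied* if $U=E$, as in GPT-2 and GPT-Neo, and *untied* otherwise. The vector $\theta$ contains all parameters, including embeddings.

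The activation $\phi$ is smooth, with $\phi(0)=0$ and $\phi'>0$ on $(0,\infty)$. The difference $\phi(t)-\max(t,0)$ and its derivative are $O(1/|t|)$ at infinity. We also assume that $\phi$ is definable in an o-minimal structure containing $\exp$. GELU, its tanh approximation and SiLU all qualify [9].

Constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ depend only on $\lambda$ and the architecture, never on $V$ or the corpus. Put $\mathrm{Tow}(0)=1$ and $\mathrm{Tow}(k+1)=2^{\mathrm{Tow}(k)}$. Let $\mathbf v=(1,-1,0,\dots,0)^\top/\sqrt2\in\mathbb R^h$, and let $\iota$ be the first coordinate vector of the first head of the first block.

### B. Villani's Condition and the Bowl

The differential growth condition of [1] requires $\Psi_s=-\Delta\mathcal F+s^{-1}\|\nabla\mathcal F\|^2\to\infty$. It can fail for all $\lambda,s>0$. Take $V=2$, with the context $(1)$ followed once by each token. Set $E_2=U_2=\mathbf v$, $W_V=W_O^\top=r\iota\mathbf v^\top$, the final gain to $\mathbf 1$, and everything else to zero. Then $\mathcal L$ attains its minimum $\log2$, so $\nabla\mathcal L=0$ and $\nabla^2\mathcal L\succeq0$. Its second derivative along $\mathbf v$ in the first LN bias is $r^4/(4\epsilon)$. Hence $\Psi_s\le-r^4/(4\epsilon)+O(r^2/s)$.

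The first-order part of the condition does hold, by a standard curve argument (cf. [10]).

**Lemma 1 (The Bowl Exists).** *For every corpus, $\|\nabla\mathcal F(\theta)\|>\frac\lambda2\|\theta\|$ outside a bounded set. In particular, $R(V)<\infty$.*

*Proof.* Otherwise definable choice gives, for large $r$, a definable $C^1$ curve with $\|\theta(r)\|=r$ and $\|\nabla\mathcal F(\theta(r))\|\le\lambda r/2$. By monotonicity and l'Hôpital's rule, $\theta'(r)$ and $\theta(r)/r$ have the same limit, so $\|\theta'(r)\|\to1$. Integration gives $\mathcal F(\theta(r))\le(\lambda/4+o(1))r^2$, contradicting $\mathcal L\ge0$. ∎

### C. Exponential Systems

An *exponential system* $S$ of size $m$ consists of $m$ equations in $x_1,\dots,x_m$, each of the form

$$
x_j=1,\qquad x_j+x_k=x_l,\qquad\text{or}\qquad 2^{x_j}=x_k .
$$

Write $S(x)$ for the vector of residuals. A solution $x^*$ is *stable of height $H$* if

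$$
x_m^*=H=\|x^*\|_\infty,\qquad \|DS(x^*)\dot x\|_\infty\ge2^{-H}\|\dot x\|_\infty\quad\text{for all }\dot x .
$$

## III. Methodology

We first reduce the Transformer to a scalar network. We then rewrite $S$ using the two kinds of equation that scalar attention can test. The main step locks the attention and MLP gains at a common size $M$. Each gain is essentially a product of three weights and costs about $M^{2/3}$, while the data fix it to relative precision nearly $1/M$. Weight decay therefore saves almost nothing before it meets a barrier in the data term.

### A. Reduction to a Scalar Network

Equip the vocabulary with an involution $a\mapsto\bar a$. A corpus is *symmetric* if it is unchanged when the involution is applied to all tokens.

Put $\sigma=\sqrt{h\epsilon}$ and $\mathbf j=(1,1,0,\dots,0)^\top/\sqrt h$. Let $\mathcal S$ be the following linear space of parameters, in which everything not listed is zero.

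- Embeddings: $E_a=\sigma e_a\mathbf v$ and $U_a=\sigma u_a\mathbf v$, with $e_{\bar a}=-e_a$ and $u_{\bar a}=-u_a$. A tied head has $u=e$.
- First attention sublayer: gain $\xi_0\mathbf j$, $W_Q=-\sqrt{d_k}(\ln2)\,\xi_Q\iota\mathbf v^\top$, $W_K=\xi_K\iota\mathbf v^\top$, $W_V=\xi_V\iota\mathbf v^\top$ and $W_O=-\sigma\xi_O\mathbf v\iota^\top$.
- First MLP: gain $c_0\mathbf j$, and two neurons with incoming weights $\pm c_1\mathbf v$, common bias $b$ and outgoing weights $\mp\sigma w\mathbf v$.
- Final gain: $(\gamma/\sigma)\mathbf j$.

On $\mathcal S$ the penalty is a sum of squares of these scalars with fixed positive weights. Define

$$
N(x)=\frac{x}{\sqrt{1+x^2}},\quad n_a=N(e_a),\quad A=\xi_0\xi_V\xi_O,\quad \kappa=\xi_0^2\xi_Q\xi_K,\quad c=c_0c_1 .
$$

Since $\mathbf j\odot\nu(\sigma x\mathbf v)=N(x)\mathbf v$, the context $(a_1,\dots,a_k)$ produces the logit vector $t\gamma u$, where

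$$
g=e_{a_k}-A\,\frac{\sum_i n_{a_i}2^{-\kappa n_{a_k}n_{a_i}}}{\sum_i 2^{-\kappa n_{a_k}n_{a_i}}},\tag{1}
$$

$$
t=N\Big(g-w\big[\phi(b+cN(g))-\phi(b-cN(g))\big]\Big).\tag{2}
$$

The next lemma uses the principle of symmetric criticality [11].

**Lemma 2 (Invariance).** *For a symmetric corpus, $\nabla\mathcal F(\mathcal S)\subset\mathcal S$. Thus critical points of $\mathcal F|_{\mathcal S}$ are critical points of $\mathcal F$.*

*Proof.* Enlarge $\mathcal S$ to a space $\mathcal S_0$ by dropping the relations between $a$ and $\bar a$ and between the two neurons. Also allow values in $\mathbb R\mathbf v$ for the position embeddings, the biases of the three active normalizations and all biases $b_O,b_2$. Allow $b_Q,b_K,b_V\in\mathbb R\iota$ in the active head.

On $\mathcal S_0$ the residual stream lies in $\mathbb R\mathbf v$, and the active queries, keys and values lie in $\mathbb R\iota$. The same holds for their back-propagated errors, because $D\nu$ is symmetric and preserves $\mathbb R\mathbf v$ at points of that line. Unused heads, neurons and normalizations have zero output and zero error. Each gradient is a sum of errors, or of products of an error and an input, and $\mathbf v\odot\mathbf v\in\mathbb R\mathbf j$. Hence $\nabla\mathcal F(\mathcal S_0)\subset\mathcal S_0$.

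Let $\Pi$ swap the first two neurons. Define an orthogonal involution $\Sigma$ by

$$
(E_a,U_a)\mapsto(-E_{\bar a},-U_{\bar a}),\qquad (W_1,b_1,W_2)\mapsto(-\Pi W_1,\Pi b_1,-W_2\Pi)
$$

in every block, together with negation of the position embeddings and all other biases. On the mirrored context, $\Sigma\theta$ produces the negated residual stream and the mirrored prediction. So $\mathcal F\circ\Sigma=\mathcal F$, and $\nabla\mathcal F$ preserves $\operatorname{Fix}\Sigma$. Finally, $\mathcal S=\mathcal S_0\cap\operatorname{Fix}\Sigma$. ∎

### B. Equations That Attention Can Test

Let $\omega(y)=y2^{-y}$. We have $\omega'\ge1$ on $(-\infty,0]$ and $|\omega'|\le1$ on $[0,\infty)$. Exponentiation can be recovered from $\omega$ through the identity

$$
\omega(y)+\omega(y-x)-2\omega(y-x+1)=2^{-y}(y-2^x).\tag{3}
$$

Given $S$, form a system $\mathcal E$ in unknowns $Y_1,\dots,Y_m$ and auxiliary unknowns with sans-serif indices.

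- **(E1)** $Y_{\mathsf i}+Y_{\mathsf i'}=0$ and $4\omega(Y_{\mathsf i})+\omega(Y_{\mathsf i'})=0$.
- **(E2)** $Y_j=Y_{\mathsf i}$ for each equation $x_j=1$, and $Y_j+Y_k=Y_l$ for each equation $x_j+x_k=x_l$.
- **(E3)** For each equation $2^{x_j}=x_k$, three new unknowns with
$$
Y_{\mathsf s}=Y_k-Y_j,\quad Y_{\mathsf s'}=Y_{\mathsf s}+Y_{\mathsf i},\quad \omega(Y_{\mathsf s'})+\omega(Y_{\mathsf s''})=0,\quad \omega(Y_k)+\omega(Y_{\mathsf s})+2\omega(Y_{\mathsf s''})=0 .
$$
- **(E4)** $Y_{\mathsf r'}=3Y_m$, $\;Y_{\mathsf r}=3Y_{\mathsf r'}$, $\;Y_{\mathsf q}=3Y_{\mathsf r}$, $\;\omega(Y_{\mathsf o})+\omega(Y_{\mathsf r})=0$, $\;\omega(Y_{\mathsf z})=0$ and $Y_{\mathsf z'}+3Y_{\mathsf o}=0$.

Let $x^*$ be stable of height $H\ge1$. Put $M=2^{9H}$ and define $\delta>0$ by $\delta2^\delta=9H/M$, so that $\delta\asymp H/M$. By (3), $x^*$ extends to a solution $Y^*$ of $\mathcal E$ with

$$
Y^*_{\mathsf i}=1,\quad Y^*_{\mathsf s''}\in(-1,0),\quad Y^*_{\mathsf z}=0,\quad Y^*_{\mathsf o}=-\delta,\quad Y^*_{\mathsf q}=27H=\|Y^*\|_\infty .
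$$

Here $Y^*_{\mathsf s}>0$ because $2^x>x$. In each $\omega$-equation, all arguments are at least $-1$ and at least one is nonpositive.

**Lemma 3 (Conditioning).** *For an absolute constant $C$, if $\|Y-Y^*\|_\infty\le 4^{-H}/C$, then $\|Y-Y^*\|_\infty\le C4^H\|\mathcal E(Y)\|_\infty$.*

*Proof.* Suppose $\|D\mathcal E(Y^*)\dot Y\|_\infty\le1$. The function $4\omega(y)+\omega(-y)$ has derivative $-4\ln2$ at $1$, so $\dot Y_{\mathsf i},\dot Y_{\mathsf i'}=O(1)$.

In (E3), subtract twice the third equation from the fourth and substitute the first two. By (3),

$$
2^{-x_k^*}\big|\dot Y_k-(\ln2)2^{x_j^*}\dot Y_j\big|=O(1).
$$

Together with (E2), this bounds $DS(x^*)(\dot Y_1,\dots,\dot Y_m)$ by $O(2^H)$. Stability gives $\dot Y_1,\dots,\dot Y_m=O(4^H)$. The remaining coordinates are then $O(4^H)$ in turn, by the bounds on $\omega'$.

Thus $\|D\mathcal E(Y^*)\dot Y\|_\infty\gtrsim4^{-H}\|\dot Y\|_\infty$ for all $\dot Y$. Since $\omega''$ is bounded on $[-2,\infty)$, Taylor's formula finishes the proof. ∎

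### C. Locking a Solution Against Weight Decay

From now on, except in Theorem 2, *either the head is tied and $\lambda>0$ is arbitrary, or the head is untied and $0<\lambda\le1/4$.*

**Lemma 4 (Locking).** *There is a constant $H_0$ with the following property. For every exponential system $S$ of size $m$ and every $V\ge8m+17$, there is a corpus $\mathcal D$ of at most $3V^2$ examples, with contexts of length at most 7, such that $\rho(\mathcal D)\ge2^H$ whenever $S$ has a stable solution of height $H\ge\max(V,H_0)$.*

*Proof.* *Stage 1: The Corpus.* Take a token for each unknown of $\mathcal E$ and one more token $\mathsf p$. Let $\bar{\mathsf o}=\mathsf o$, so that $e_{\mathsf o}=n_{\mathsf o}=0$ on $\mathcal S$. Give each of the at most $4m+8$ other tokens a new mirror token. Pad the vocabulary to size $V$ with self-mirror tokens.

The *zero tests* are the following contexts.

- For a linear equation $\sum k_aY_a=0$ of $\mathcal E$, write $\sum k_a(n_a-n_{\mathsf z})$ as a sum of at most six values $n_a$, using $n_{\bar a}=-n_a$ and $n_{\mathsf o}=0$. List these tokens and append $\mathsf o$.
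- For an equation $\sum k_a\omega(Y_a)=0$, list each $a$ exactly $k_a$ times and append $\mathsf q$.
- Add $(\mathsf p,\bar{\mathsf q},\bar{\mathsf q},\mathsf o)$ and $(\mathsf z',\mathsf p)$.

The *lock test* is the context $(\bar{\mathsf q})$. There are $J\le4m+11$ tests in all. Follow each test once by every token. Add $JV$ copies of the *anchor*, which is the context $(\bar{\mathsf p})$ followed by $\mathsf p$. Finally, add the mirror image of every example. The corpus is symmetric and has $4JV\le3V^2$ examples.

Let $\ell=\gamma u$ and $\Lambda(\ell)=\log\big(V^{-1}\sum_y\cosh\ell_y\big)$. Since $\ell_{\bar y}=-\ell_y$, on $\mathcal S$ we have

$$
\mathcal L=\log V+\frac1{2J}\sum_{\text{tests}}\Lambda(t\ell)+\frac12\big[\Lambda(t_0\ell)-t_0\ell_{\mathsf p}\big],\tag{4}
$$

where $t_0$ is the output (2) on the anchor. The function $\Lambda$ is 1-Lipschitz in $\|\cdot\|_\infty$ and satisfies $\max(0,\ell_{\mathsf p}-\log V)\le\Lambda(\ell)\le\frac12\|\ell\|_\infty^2$.

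For $A>0$, read the unknowns of $\mathcal E$ from the parameters by

$$
\beta=\kappa n_{\mathsf q},\qquad Y_a=\beta\,(n_a-e_{\mathsf q}/A).
$$

The inverse formulas are

$$
\beta=\frac{Y_{\mathsf q}-Y_{\mathsf o}}{n_{\mathsf q}},\qquad \kappa=\frac\beta{n_{\mathsf q}},\qquad A=-\frac{\beta e_{\mathsf q}}{Y_{\mathsf o}},\qquad n_a=\frac{Y_a-Y_{\mathsf o}}\beta.\tag{5}
$$

By (1), a linear test of length $k$ and an $\omega$-test give, respectively,

$$
g=-\frac A{k\beta}\sum k_a(Y_a-Y_{\mathsf z}),\qquad g=-\frac A\beta\cdot\frac{\sum k_a\omega(Y_a)+\omega(Y_{\mathsf q})}{\sum k_a2^{-Y_a}+2^{-Y_{\mathsf q}}}.\tag{6}
$$

The lock test gives $g=G:=An_{\mathsf q}-e_{\mathsf q}$. Put $B=w(c+b)$.

*Stage 2: A Reference Point $\theta^*$.* Set $Y=Y^*$, $e_{\mathsf q}=1/2$ and $e_{\mathsf p}=2$. Then $n_{\mathsf p}=2n_{\mathsf q}=2/\sqrt5$. Formula (5) gives $\beta^*\asymp H$, $A^*\asymp M$, and $|n_a^*|\le1/\sqrt5$ for the unknowns of $\mathcal E$. So $e^*$ is well defined and $\|e^*\|_\infty=2$.

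Choose the five attention scalars with least penalty subject to $(A,\kappa)=(A^*,\kappa^*)$. The choice $\xi_0=\xi_V=\xi_O$, $\xi_Q=\xi_K$ shows that this penalty is $O(M^{2/3})$.

For $w,c>0$, the least MLP penalty over factorizations $c=c_0c_1$ is

$$
\alpha_1w^2+\alpha_2c+\alpha_3b^2=\alpha_1w^2+\frac{\alpha_2B}w+\alpha_3(b-b^*)^2-\alpha_3(b^*)^2,\tag{7}
$$

where the $\alpha_i$ are positive constants and $b^*=\alpha_2/(2\alpha_3)$. Set $B^*=G^*\asymp M$ and minimize (7) with $B=B^*$. This gives $b=b^*$, $w^*\asymp M^{1/3}$ and $c^*\asymp M^{2/3}$. Use the optimal factorization of $c^*$.

The head parameters are $\zeta=\gamma$ in the tied case and $\zeta=(\gamma,u)$ otherwise. Let

$$
\Phi(\zeta)=\tfrac12\big[\Lambda(\gamma u)-\gamma u_{\mathsf p}\big]+\operatorname{pen}(\zeta),
$$

where pen is their penalty, and $u$ is frozen at $e^*$ in the tied case. Let $\zeta^*$ minimize this coercive function, with value $\Phi^*$.

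We claim that $-\Phi^*\gtrsim1$. In the tied case, $\Phi\le-\gamma+O(\gamma^2)$. In the untied case, support $u$ on $\{\mathsf p,\bar{\mathsf p}\}$ and balance it with $\gamma$. For $\ell_{\mathsf p}>0$ this gives $\Phi\le\ell_{\mathsf p}^2/4-(1/2-2\lambda/\sqrt h)\ell_{\mathsf p}$, and $2\lambda/\sqrt h<1/2$. The claim follows.

*Stage 3: A Trapping Region.* Let $\mathcal U$ be the relatively open subset of $\mathcal S\cap\{A>0\}$ on which

- **(a)** $\|Y-Y^*\|_\infty$, $|e_{\mathsf q}-1/2|$ and $|e_{\mathsf p}-2|$ are less than $\delta/2$;
- **(b)** $|g|<1/M$ on every zero test;
- **(c)** $|G-B|<1$;
- **(d)** $w/w^*$ and $b/b^*$ lie in $(1/2,2)$;
- **(e)** $\Phi(\zeta)<\Phi^*/2$.

We take $H_0$ large throughout. By (5), condition (a) gives $\beta\asymp H$ and $A\asymp M$, so $\overline{\mathcal U}\subset\{A>0\}$. It also gives $\omega(Y_{\mathsf q})=O(HM^{-3})$, and the last denominator in (6) is $\asymp1$. Moreover $\kappa n_{\mathsf p}(n_{\mathsf p}-n_{\mathsf z'})=(108+o(1))H$, so the test $(\mathsf z',\mathsf p)$ has

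$$
g=e_{\mathsf p}-An_{\mathsf z'}+O(M^{-2}).\tag{8}
$$

Since $A^*n^*_{\mathsf z'}=2$, every zero test has $g=O(M^{-2})$ at $\theta^*$. Hence $\theta^*\in\mathcal U$.

*Stage 4: Rigidity.* Let $\theta\in\overline{\mathcal U}$. By (b) and (6), every $\omega$-equation has residual $O(H/M^2)$. In particular $Y_{\mathsf z}=O(H/M^2)$, and so the linear equations have residual $O(H/M^2)$ too. Lemma 3 yields

$$
\|Y-Y^*\|_\infty=O(4^HH/M^2)=O(\delta\,4^H/M).
$$

The last equation of (E4) gives $An_{\mathsf z'}=e_{\mathsf q}+AY_{\mathsf z'}/\beta=4e_{\mathsf q}+O(1/M)$. By (8), $e_{\mathsf p}=4e_{\mathsf q}+O(1/M)$. The test $(\mathsf p,\bar{\mathsf q},\bar{\mathsf q},\mathsf o)$ gives $n_{\mathsf p}=2n_{\mathsf q}+O(M^{-2})$. The function $N(4x)-2N(x)$ has a simple zero at $1/2$, so

$$
|e_{\mathsf q}-1/2|+|e_{\mathsf p}-2|=O(1/M)=O(\delta/H).
$$

Thus (a) holds strictly on $\overline{\mathcal U}$. By (5) and (c),

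$$
\frac A{A^*},\ \frac\kappa{\kappa^*}=1+O\Big(\frac{4^H}M\Big),\qquad \|e-e^*\|_\infty=O\Big(\frac1M\Big),\qquad B=B^*+O(4^H).\tag{9}
$$

*Stage 5: The Outputs.* By (d) and (9), $w\asymp M^{1/3}$ and $c\asymp M^{2/3}$. If $|g|\le1/M$, then $cN(g)=O(M^{-1/3})$. Since $\phi'\asymp1$ on $[b^*/4,3b^*]$, the mean value theorem in (2) gives

$$
|t|\asymp M|g|\quad\text{on zero tests}.\tag{10}
$$

If $g\asymp M$ is positive, the behavior of $\phi$ at infinity gives $t=N(g-B+O(M^{-1/3}))$. On the anchor, $g-B=A(n_{\mathsf p}-n_{\mathsf q})+O(1)\asymp M$. Therefore

$$
t_{\rm lock}=N\big(G-B+O(M^{-1/3})\big),\qquad t_0=1+O(M^{-2}).\tag{11}
$$

Condition (e), the bounds on $\Lambda$ and (9) give $\ell_{\mathsf p}\gtrsim1$ and $\operatorname{pen}(\zeta)\le\frac12\log V$. Hence $\|\ell\|_\infty=O(\log V)$. It follows that the anchor term of (4) plus $\operatorname{pen}(\zeta)$ equals $\Phi(\zeta)+O(2^{-H})$. At $\theta^*$ all tests have $t=O(M^{-1/3})$, so they contribute $O(2^{-H})$ to (4).

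*Stage 6: The Barrier.* We compare the remaining penalties at $\theta$ and $\theta^*$, using $4^HM^{-1/3}=2^{-H}$.

- The embedding penalty changes by $O(V/M)$.
- Rescaling $\xi_V$ and $\xi_Q$ by factors $1+O(4^H/M)$ restores $(A^*,\kappa^*)$. By minimality, the attention penalty is at least its reference value minus $O(M^{2/3}4^H/M)=O(2^{-H})$.
- Replacing $B$ by $B^*$ changes the right side of (7) by $O(2^{-H})$. So the MLP penalty is at least its reference value plus $\Xi-O(2^{-H})$, where $\Xi\ge0$ is the excess of that expression, at $B=B^*$, over its minimum. At an endpoint of (d), $\Xi\gtrsim1$.

Adding these estimates gives, on $\overline{\mathcal U}$,

$$
\mathcal F(\theta)-\mathcal F(\theta^*)\ge\frac1{2J}\sum_{\text{tests}}\Lambda(t\ell)+\big(\Phi(\zeta)-\Phi^*\big)+\Xi-O(2^{-H}).
$$

The first three terms are nonnegative. At a boundary point of $\mathcal U$, equality holds in one of (b)–(e). In case (d) or (e), the third or second term is $\gtrsim1$. In case (b) or (c), some test has $|t|\gtrsim1$ by (10) or (11), and then

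$$
\Lambda(t\ell)\ge\log\Big(1+\frac2V\big(\cosh(t\ell_{\mathsf p})-1\big)\Big)\gtrsim\frac1V .
$$

Since $J\le V\le H$, the first term is then $\gtrsim H^{-2}$. Thus $\mathcal F>\mathcal F(\theta^*)$ on the whole boundary.

By coercivity, $\mathcal F$ attains its minimum over $\overline{\mathcal U}$, and it does so inside $\mathcal U$. The minimizer is a critical point of the full loss by Lemma 2. It satisfies $\|\theta\|\gtrsim A^{1/3}\asymp8^H$, so $\|\theta\|\ge2^H$. ∎

**Theorem 1 (The Bowl Radius Is Non-Elementary).** *Fix an architecture as in Sec. II-A, with a tied head and $\lambda>0$, or an untied head and $0<\lambda\le1/4$. For all sufficiently large $V$,*

$$
\mathrm{Tow}\big(\lfloor(V-17)/8\rfloor\big)\le R(V)<\infty .
$$

*The lower bound is witnessed by a critical point whose input embeddings all have norm at most $3\sqrt{h\epsilon}$.*

*Proof.* Let $m=\lfloor(V-17)/8\rfloor$, and take the system $x_1=1$, $2^{x_j}=x_{j+1}$. Its solution has $H=x_m=\mathrm{Tow}(m-1)$. If the linearized residuals are at most 1, then $|\dot x_1|\le1$ and $|\dot x_{j+1}|\le1+(\ln2)x_{j+1}|\dot x_j|$. Since $x_j^2\le x_{j+1}$, induction gives $|\dot x_j|\le x_j^2\le2^H$. So the solution is stable, and $H\ge\max(V,H_0)$ for large $V$. Apply Lemmas 4 and 1. The embedding bound follows from (9). ∎

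In particular, a dissipativity estimate $\langle\theta,\nabla\mathcal F\rangle\ge a\|\theta\|^2-a'$ with $a>0$, as used in [12], can hold for these corpora only if $a'/a$ has tower size.

### D. Necessity of the Residual Connections

The next proof uses the familiar balance identities that come from rescaling symmetries [13].

**Theorem 2 (Without Residual Connections).** *Take an untied head and any $\lambda>0$, and delete the summand $x$ from both block updates. Then every corpus satisfies $\rho(\mathcal D)\le C(1+\log V)^C$, where $C$ depends only on $\lambda$ and the architecture.*

*Proof.* Call a quantity *moderate* if it obeys a bound of this form. For a group of parameters $\vartheta$, let $D_\vartheta$ be the derivative along the dilation of that group. At a critical point,

$$
\lambda\|\vartheta\|^2=-D_\vartheta\mathcal L.\tag{12}
$$

Dilating the gain and bias of an LN has the same effect as dilating all matrices that read its output. By (12), these two groups have equal norms.

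Convexity in $U$ and (12) give $\lambda\|U\|^2\le\mathcal L|_{U=0}-\mathcal L\le\log V$. So $U$ and the final LN are moderate.

We proceed backwards. Suppose that all parameters after a sublayer are moderate. Its output $x$ enters the rest of the network only through $\nu(x)$. We have $\|\nu\|\le\sqrt h$, $\|D\nu\|\le\epsilon^{-1/2}$ and $\|D\nu(x)x\|\le\sqrt h$. The gradient of each example's loss with respect to $\nu(x)$ is therefore moderate. If $D_\vartheta x=x+r$ or $D_\vartheta x=r$, then (12) bounds $\|\vartheta\|^2$ by a moderate multiple of $1+\sup\|r\|$.

For an MLP, the group $(W_2,b_2)$ has $D_\vartheta x=x$. The group $(W_1,b_1)$ has $D_\vartheta x=x-b_2+O(\|W_2\|)$, because $t\phi'(t)-\phi(t)$ is bounded. Both groups are moderate, and hence so is the preceding LN.

For attention, $(W_O,b_O)$ has $D_\vartheta x=x$ and $(W_V,b_V)$ has $D_\vartheta x=x-b_O$, so both are moderate. Let $Z$ be the norm of all query and key parameters. The preceding LN has norm at most $Z+\|W_V\|$. Under dilation of queries and keys, an attention weight $p_i$ has derivative $2p_i(\log p_i-\sum_jp_j\log p_j)$. These derivatives have total absolute value at most $4\log T$. Thus $Z^2$ is at most a moderate multiple of $1+Z$, so $Z$ and the LN are moderate.

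Finally, the token and position embeddings together have $D_\vartheta x=x$. ∎

## IV. Computability Consequences

Tarski asked whether the first-order theory of $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$ is decidable. Macintyre and Wilkie [14] proved that Schanuel's conjecture implies decidability, and that decidability is equivalent to the following statement.

> **(WSC)** There is an algorithm which, given $f_0,\dots,f_n\in\mathbb Z[x_1,\dots,x_n,e^{x_1},\dots,e^{x_n}]$, returns an integer $k\ge1$ such that every nonsingular real solution $\alpha$ of $f_1=\dots=f_n=0$ has $f_0(\alpha)=0$ or $|f_0(\alpha)|>1/k$.

To apply Lemma 4 we must pass from base $e$ to base 2 and ensure stability, without knowing $\alpha$. We do this by letting the system compute its own precision.

**Lemma 5 (Normal Form).** *From $f_0,\dots,f_n$ one can compute an exponential system which, for each nonsingular solution $\alpha$ with $f_0(\alpha)\ne0$, has a stable solution of height at least $1/|f_0(\alpha)|$.*

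*Proof.* All norms here are sup norms.

*Stage 1: Change of Base.* Let $\mathrm{Jac}$ be the Jacobian determinant of $(f_1,\dots,f_n)$. Append the equations $x_{n+1}f_0=1$ and $x_{n+2}\mathrm{Jac}=1$. Call the enlarged system $f=0$, and extend $\alpha$ accordingly. Then $1/\det Df(\alpha)=\alpha_{n+1}\alpha_{n+2}^2$.

For an integer $K\ge2$, put

$$
\mu(x)=K+\sum_i(4^{x_i}+4^{-x_i}),\qquad \eta(x)=2^{-\mu(x)},\qquad \mu_0=\mu(\alpha).
$$

On the unit ball around $\alpha$ we have $\mu_0/4\le\mu\le4\mu_0$. The derivatives of $f$ up to order two are bounded there by $\mu_0^C$. By Cramer's rule, so is $\|Df(\alpha)^{-1}\|$. In this stage $C$ denotes constants computable from the input and independent of $K$ and $\alpha$.

Obtain $\tilde f$ from $f$ by replacing each $e^{x_i}$ with $(1+\eta)^{x_i/\eta}$. The function $\ln(1+\eta)/\eta$ lies in $[1-\eta,1]$ and has derivative at most 1 in absolute value. Hence $\|\tilde f-f\|_{C^1}\le\mu_0^C2^{-\mu_0/4}$ on the ball.

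Since $\mu_0\ge K$, we can compute $K$ so large that, for every $\alpha$, the map $x\mapsto x-Df(\alpha)^{-1}\tilde f(x)$ is a $\frac12$-contraction of a ball of radius $\mu_0^{-3C}$ around $\alpha$ into itself. Enlarging $K$ if necessary, its fixed point $\tilde\alpha$ satisfies

$$
\tilde f(\tilde\alpha)=0,\qquad \|D\tilde f(\tilde\alpha)^{-1}\|\le2\mu_0^C\le2^{\mu(\tilde\alpha)},\qquad \mu(\tilde\alpha)\ge1+|\tilde\alpha_{n+1}|\ge\frac1{|f_0(\alpha)|}.
$$

*Stage 2: Gates.* The functions $\mu$ and $\tilde f$ can be computed by a straight-line program with gates $1$, $+$, $-$, $2^{(\cdot)}$ and $\log_2$, the last used only at positive arguments. Indeed, every real $a$ is the difference of the positive numbers $2^a$ and $2^a-a$, and positive numbers are multiplied by adding logarithms.

Give each gate an unknown and its defining equation. Set each output $y$ to zero by the equation $y+y=y$. This is an exponential system. Let $y_1,\dots,y_k$ be its solution above $\tilde\alpha$, and append $O(k)$ gates computing

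$$
X=\sum_{i\le k}(2^{y_i}+2^{-y_i}),\qquad H=2^X .
$$

The last value $H$ dominates all others in absolute value, and $X\ge\max(k,2^{\mu(\tilde\alpha)})$.

Suppose all linearized residuals are at most 1. Every gate except the last amplifies its input variations and its residual by at most $2X$. By induction, the variation of each gate differs from its exact differential in the input variation $\dot x$ by at most $X^{O(k)}$. The output equations give $\|D\tilde f(\tilde\alpha)\dot x\|\le X^{O(k)}$, and hence $\|\dot x\|\le X^{O(k)}$. All variations, including the last, are therefore at most $2^XX^{O(X)}$, with absolute constants. This is at most $2^H$ once $K$ exceeds an absolute constant. ∎

**Theorem 3 (Bounding the Bowl Radius Is Tarski's Problem).** *Fix an architecture and $\lambda$ as in Theorem 1.*

1. *If $R$ has a computable upper bound, then the theory of $\mathbb R_{\exp}$ is decidable.*
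2. *The converse holds if $\lambda$ and $\epsilon$ are rational and $\phi$ is definable in $\mathbb R_{\exp}$ without parameters, as SiLU is.*

*Proof.* Let $\bar R\ge R$ be computable and integer valued. Given an input of (WSC), compute the system of Lemma 5, say of size $m$, and put $V=8m+17$. By Lemma 4, every stable solution has $H<\max(V,H_0)$ or $2^H\le\bar R(V)$. Hence $k=V+\lceil H_0\rceil+\bar R(V)$ satisfies (WSC). The integer $\lceil H_0\rceil$ does not depend on the input, so this is an algorithm.

For the converse, given $V$ and an integer $r$, there are finitely many corpora to consider. So "$R(V)\le r$" can be written effectively as a sentence of $\mathbb R_{\exp}$. Decide it for $r=1,2,\dots$. The search stops by Lemma 1. ∎

For these SiLU networks, Schanuel's conjecture therefore gives a computable bound. By Theorem 1, no bound is elementary.

## V. Discussion

### A. Limitations

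The corpora are worst-case constructions, and the threshold on $V$ has not been made numerical. The remote critical points are local minima within the gradient-invariant space $\mathcal S$. We do not determine their index in the full space, where they may be saddles.

Gradient flow from $\theta_0$ stays in the ball $\|\theta\|^2\le2\mathcal F(\theta_0)/\lambda$, so it does not reach these points from an ordinary initialization. The results obstruct pointwise confinement estimates. They give no lower bound on mixing times.

### B. Open Challenges

It remains open whether local minima of the full loss can have tower size at every width. The bowl radius of a random corpus is also unknown, as is the behavior of post-normalized architectures.

## VI. Conclusions

Weight decay confines the critical points of every Transformer loss to a ball, but the radius can be a tower of exponentials whose height is linear in the vocabulary size. One block suffices: attention tests a system of exponential equations, and the MLP amplifies violations enough to resist the penalty. With an untied head and no residual connections, the radius is polylogarithmic. With residual connections, any computable bound on it would settle Tarski's exponential function problem.
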